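# Finite Memory Fails for the Uninformed Player in a Fixed Zero-Sum Stochastic Game with an Informed Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the uninformed player must remember in a finite zero-sum stochastic game whose state is observed and controlled by the opponent. Actions are public, and payoffs lie in $[0,1]$ and are averaged over $N$ stages. We construct a single game with 23 states whose value is at most $1/10$ for every $N$. In this game, every strategy with $o(\log N)$ bits of memory concedes at least $1/2-o(1)$, although tossing a coin already guarantees $1/2$. This holds even if the strategy has a clock, knows $N$, and updates its memory privately and at random. Finite automata therefore cannot in general approach the uniform value. More generally, at any fixed accuracy $\varepsilon\le 1/4$, the worst fixed game with at most $\bar K\ge 23$ states requires $\Theta(\bar K\log N)$ bits as $N\to\infty$. A strategy that stores a rounded regret vector attains this order.

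## 1 INTRODUCTION

A network monitor watches a long stream of events produced by an adversary who knows more about the system than it does. Since the whole stream cannot be kept, it must be summarized. A basic design question is whether a summary of bounded size gives nearly the protection of the full record.

In zero-sum games with one-sided information, the natural summary for the uninformed player comes from the dual game of De Meyer [6] and Rosenberg [13]. Li, Langbort and Shamma [10] developed it for stochastic games in which the informed player controls the transitions. They showed that the uninformed player has a security strategy depending only on the stage and on a vector in $\mathbb R^{|K|}$, called the regret, where $K$ is the state set. The dimension of the regret is independent of the horizon, but its entries are real numbers. Renault [12], extending [11, 14], proved that these games have a uniform value. Neither result says whether a bounded number of bits is enough for a fixed accuracy.

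Neighboring models suggest that it should be. Bounded memory suffices for the uninformed player when the state is constant [1] or is an uncontrolled Markov chain [11]; see Section 4.2. Chatterjee, Saona and Ziliotto [5] proved that finite memory suffices in partially observable Markov decision processes with long-run average payoffs. For stochastic games with an observed state, Hansen, Ibsen-Jensen and Neyman [7] showed that $O(\log\log N)$ bits suffice. They also showed that bounded *public* memory fails in the Big Match, where a clock and a bounded private memory are nevertheless enough [8].

This paper shows that the answer is negative for games with an informed controller. In one explicit game, $o(\log N)$ bits give asymptotically no better guarantee than ignoring all observations (Corollary 11). We also determine the worst-case memory requirement at fixed accuracy up to an absolute constant factor (Theorem 10). It is the cost of storing every entry of the regret to $\Theta(\log N)$ binary digits.

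The difficulty is that the game is fixed before the horizon. If its data could depend on $N$, one could make the uninformed player detect a coin bias of order $N^{-1/2}$. The memory needed for such tests has been studied since Hellman and Cover [9], and logarithmic lower bounds for the coin problem were proved in [3, 4]. In a fixed game, faint signals have to be produced by the informed player himself. The obvious way is to act rarely, but by the square-root law of covert communication [2] this hides him from every observer, whatever its memory.

Our game lets the informed player make each signal arbitrarily faint *without reducing the total evidence*. He may postpone a disclosure by matching it with a lie, but each postponement doubles the probability of the disclosure he then owes. Meanwhile the noise available to cover it is multiplied by four. After $n$ postponements he produces a coin with bias about $2^{-n}$, and he must show about $4^n$ such coins before he can collect anything.

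Section 2 describes the model and the game. Section 3 gives the informed player's strategy against limited memory. Section 4 gives strategies for the uninformed player and the resulting memory bound. Section 5 examines the 23-state instance.

## 2 Problem statement

We write $\Delta(K)$ for the set of probability distributions on $K$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise, and $\log$ has base 2.

### 2.1 Games and memory

We use the model of [10]. A game consists of finite sets $K,A,B$, payoff matrices $M_k\in[0,1]^{A\times B}$, an initial law $p_0\in\Delta(K)$, and stochastic matrices $Q_a$ for $a\in A$. At stage $t$, player 1 observes the state $k_t$. The players then choose $a_t\in A$ and $b_t\in B$ simultaneously, both actions are announced, and $k_{t+1}$ is drawn from $Q_{a_t}(k_t,:)$. Player 2 observes neither states nor payoffs. Player 1 maximizes, and player 2 minimizes,
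$$\gamma_N(p_0,\sigma,\tau)=\frac1N\,\mathbf E\sum_{t=1}^N M_{k_t}(a_t,b_t).$$
The value is denoted by $v_N(p_0)$. By Kuhn's theorem, strategies may be described using private random variables that are drawn in advance.

Renault's theorem [12] implies that $v(p)=\lim_N v_N(p)$ exists for every $p\in\Delta(K)$ and is the uniform value. Each $v_N$ is 1-Lipschitz in the $\ell^1$ norm, so the convergence is uniform in $p$.

A *memory based strategy* of player 2 consists of finite sets $\mathcal W_t$, an initial law on $\mathcal W_1$, action rules $\mathcal W_t\to\Delta(B)$, and update rules $\mathcal W_t\times A\times B\to\Delta(\mathcal W_{t+1})$. It uses $\log|\mathcal W_t|$ bits at stage $t$. The rules may depend arbitrarily on $t$ and $N$, and the memory is hidden from player 1. We call it an *$s$-bit strategy* of the $N$-stage game if $|\mathcal W_t|\le 2^s$ for all $t\le N$.

### 2.2 The rollover game

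Fix an integer $m\ge1$ and a number $\rho\in(0,1/2]$, and put $g_1=2$ and $g_2=4$. The *rollover game* $\Gamma^{m,\rho}$ is defined as follows.

**States.** There is a dead state $\dagger$. Every other state is a triple $(j,\theta,x)$, consisting of a *module* $j\in\{1,\dots,m\}$, a *secret* $\theta\in\{-1,+1\}$ and a *position*
$$x\in\{O_0,O_1,O_2,\ H_1,H_2,\ T_1,T_2,\ F_1,F_2,\ P,\ Z\}.$$
We write $O$ for a fresh uniform draw from $O_0,O_1,O_2$. Initially the module, the secret and the position are independent. The first two are uniform, and the position is $O$.

**Actions.** Player 1 has an action $\mathsf{wait}$. For each module he also has the twelve actions
$$\mathsf{start}(c),\quad \mathsf{next}(c),\quad \mathsf{close},\quad \mathsf{say}(i,\eta),\quad \mathsf{stop},$$
where $c\in\mathbb Z_3$, $i\in\{1,2\}$ and $\eta\in\{-1,+1\}$. We call $c$ a *label*. Player 2 guesses the secret, so $B=\{-1,+1\}$.

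**Payoffs.** The stage payoff is 1 if the position is $Z$ and $b\ne\theta$. It is 0 otherwise.

**Transitions.** The state $\dagger$ and the states with position $Z$ are absorbing. Consider any other state $(j,\theta,x)$.

- The $\mathsf{stop}$ action of another module leads to $\dagger$.
- The remaining actions of other modules, and $\mathsf{wait}$, leave the state unchanged.
- The actions of module $j$ change the position as in Table 1, keeping $j$ and $\theta$. Every combination not listed there leads to $\dagger$.

**Table 1.** Transitions inside a module. At position $O_y$ we put $e=c-y\in\mathbb Z_3$.

| Position | Action | Next position |
|---|---|---|
| $O_y$ | $\mathsf{start}(c)$, $e\neq1$ | $O$ |
| $O_y$ | $\mathsf{start}(c)$, $e=1$ | $P,H_1,H_2$ with probabilities $\rho,\frac{1-\rho}2,\frac{1-\rho}2$ |
| $O_y$ | $\mathsf{next}(c)$, $e=0$ | $O$ |
| $O_y$ | $\mathsf{next}(c)$, $e=i\in\{1,2\}$ | $F_i,H_i$ with probabilities $\frac1{g_i+1},\frac{g_i}{g_i+1}$ |
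| $H_i$ | $\mathsf{next}(c)$ | $T_i$ |
| $H_1$ | $\mathsf{close}$ | $T_1$ |
| $H_2$ | $\mathsf{close}$ | $T_1,F_1$ with probabilities $\frac12,\frac12$ |
| $T_i$ | $\mathsf{say}(i,\theta)$ | $O$ |
| $F_i$ | $\mathsf{say}(i,-\theta)$ | $O$ |
| $P$ | $\mathsf{stop}$ | $Z$ |

Thus $|K|=22m+1$, $|A|=12m+1$ and $|B|=2$. Nothing in the game depends on the horizon.

Player 1 wants to reach the prize position $P$ with his secret intact. Position $T_i$ obliges him to tell the truth on channel $i$, and position $F_i$ obliges him to lie. Position $H_1$ holds a postponed disclosure, and position $H_2$ holds noise that can cover it. The index $y$ is a one-time pad, which lets him choose the option $e$ secretly although his action is public.

## 3 Strategies of the informed player against limited memory

### 3.1 Trials and their public records

Fix a depth $n\ge1$, and define $h$, $q$ and $\beta$ by
$$\frac1h=\frac2{1-\rho}+3(2^n-1)+\frac53(4^n-1),\qquad q=\frac{2\rho h}{1-\rho},\qquad \beta=\frac1{2^n+1}.$$
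Since $1/h\le 3\cdot2^n+\frac53\,4^n\le4\cdot4^n$, we have
$$1/q\le 2\cdot4^n/\rho. \tag{1}$$
The following routine starts from position $O$ and uses the actions of the true module.

**Algorithm 1 (trial of depth $n$).**

1. Privately draw an entry point. It is *start* with probability $2h/(1-\rho)$. It is $(i,l)$ with probability $(g_i+1)g_i^{\,l-1}h$, for $i\in\{1,2\}$ and $1\le l\le n$. These probabilities sum to one.
2. Play $\mathsf{start}$, then $\mathsf{next}$ $n$ times, then $\mathsf{close}$. Break off this sequence as soon as the position is $P$, $T_i$ or $F_i$.
3. In step 2, use a uniform label at $H_i$, and the label $c=y+e$ at $O_y$. Take $e=1$ at $\mathsf{start}$ if the entry point is *start*. Take $e=i$ at the $l$th $\mathsf{next}$ if the entry point is $(i,l)$. Otherwise take $e=0$.
4. Play $\mathsf{stop}$ at $P$, $\mathsf{say}(i,\theta)$ at $T_i$, and $\mathsf{say}(i,-\theta)$ at $F_i$.
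5. Play $\mathsf{wait}$ until the trial has lasted $n+3$ stages.

The *record* of a trial is its sequence of actions with the labels and the waits erased.

**Proposition 2.** *A trial ends in position $Z$ if it contains $\mathsf{stop}$, and in position $O$ otherwise. Given $\theta$, its record has the following law.*

| Record | Probability |
|---|---|
| $\mathsf{start},\ \mathsf{stop}$ | $q$ |
| $\mathsf{start},\ \mathsf{next}^l,\ \mathsf{say}(i,\eta)$, for $1\le l\le n$ | $g_i^{\,l-1}h$ |
| $\mathsf{start},\ \mathsf{next}^n,\ \mathsf{close},\ \mathsf{say}(1,\eta)$ | $\frac h2(4^n+2^n)(1+\beta\theta\eta)$ |

*Given the secret and the records of successive trials, the labels are independent and uniform.*

*Proof.* After $\mathsf{start}$, position $P$ has probability $q$ and each $H_i$ has probability $h$. At the $l$th $\mathsf{next}$, the entry point $(i,l)$ puts probability $g_i^{\,l}h$ on $H_i$ and $g_i^{\,l-1}h$ on $F_i$. The same action moves the previous probability $g_i^{\,l-1}h$ of $H_i$ to $T_i$. The truth and the lie are therefore equally likely, which gives the second row.

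After the $n$th $\mathsf{next}$, every entry point has been passed. If the trial continues to $\mathsf{close}$, the position is $H_1$ or $H_2$, and these cases have probabilities $2^nh$ and $4^nh$. The final announcement is then true with probability $(2^n+4^n/2)h$ and false with probability $4^nh/2$. This gives the third row.

Finally, each pad index $y$ is drawn afresh and enters at most one label. The options $e$ and the records do not depend on these indices, so the labels $y+e$ are conditionally independent and uniform. The labels used at $H_i$ are so by construction. ∎

For a record $\omega$ without $\mathsf{stop}$, let $X(\omega)=\eta$ in the third row and $X(\omega)=0$ in the second. Conditional on no $\mathsf{stop}$, the record has law $\nu_{\beta\theta}$, where
$$\nu_\lambda(\omega)=\nu_0(\omega)\bigl(1+\lambda X(\omega)\bigr),\qquad |\lambda|\le\beta. \tag{2}$$
Here $\nu_0$ is a probability law that does not depend on $\theta$ and under which $X$ has mean zero. Player 2 thus sees about $1/q$ samples of bias $\pm\beta$ before the game is absorbed.

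### 3.2 What a limited memory can retain

The next lemma is a version of the coin problem bounds in [3, 4], and the idea of a telescoping sum of information terms comes from Braverman, Garg and Woodruff [3]. We give a proof because we need a form that covers small advantages, non-uniform samples and any number of streams.

**Lemma 3.** *Let $R\ge1$, and let $W_0$, $\xi_r$ and $\omega_{r,j}$, for $1\le r\le R$ and $1\le j\le m$, be independent random variables. Suppose that $W_r$ is a function of $(W_{r-1},\xi_r,\omega_{r,1},\dots,\omega_{r,m})$, and that each of $W_0,\dots,W_R$ takes at most $2^s$ values. Let $Y_{r,j}$ be a function of $\omega_{r,j}$ with mean zero and $|Y_{r,j}|\le1$. For functions $f_j$ with values in $[0,1]$, put*
$$c_j=\mathbf E\Bigl[f_j(W_R)\sum_{r=1}^R Y_{r,j}\Bigr].$$
*Then*
$$\sum_{j=1}^m c_j^2\le\frac{3Rs\ln2}{\lfloor\log R\rfloor+1}.$$

*Proof.* Let $\mathcal F_r$ be generated by $W_0$ and all inputs up to index $r$. Extend $\mathcal F_r$ and $W_r$ to all integers by keeping them constant for $r\le0$ and for $r\ge R$. Put $Y_r=(Y_{r,j})_j$ for $1\le r\le R$, and $Y_r=0$ otherwise. The martingale
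$$G_{t,j}=\mathbf E[f_j(W_R)\mid\mathcal F_t]$$
is a function of $W_t$, because the later inputs are independent of $\mathcal F_t$.

Let $\ell\le R$ be a power of two, and define
$$S_t=\sum_{t-2\ell<r\le t-\ell}Y_r,\qquad \hat S_t=\mathbf E[S_t\mid\mathcal F_{t-2\ell},W_t].$$

First, we bound $c_j$ in terms of $\hat S_t$. Each $r\in\{1,\dots,R\}$ occurs in exactly $\ell$ of the sums $S_1,\dots,S_{3R}$. The vector $S_t$ is $\mathcal F_t$-measurable, has mean zero, and is independent of $\mathcal F_{t-2\ell}$. Hence
$$\ell c_j=\sum_{t=1}^{3R}\mathbf E\bigl[(G_{t,j}-G_{t-2\ell,j})S_{t,j}\bigr]=\sum_{t=1}^{3R}\mathbf E\bigl[(G_{t,j}-G_{t-2\ell,j})\hat S_{t,j}\bigr].$$
By orthogonality of martingale increments,
$$\sum_t\mathbf E(G_{t,j}-G_{t-2\ell,j})^2\le2\ell\operatorname{Var}f_j(W_R)\le\ell/2.$$
Applying the Cauchy–Schwarz inequality and summing over $j$, we obtain
$$\sum_jc_j^2\le\sum_{t=1}^{3R}\frac{\mathbf E\|\hat S_t\|_2^2}{2\ell}. \tag{3}$$

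Second, we bound each term of (3) by information. Let $\mu$ be the law of $S_t$. Hoeffding's lemma gives $\int e^{\zeta^Tx}\,d\mu(x)\le e^{\ell\|\zeta\|_2^2/2}$ for all $\zeta\in\mathbb R^m$. By the variational inequality for relative entropy, any law $\mu'$ with mean $\bar x$ satisfies
$$\mathrm{KL}(\mu'\,\|\,\mu)\ge\sup_\zeta\Bigl(\zeta^T\bar x-\frac\ell2\|\zeta\|_2^2\Bigr)=\frac{\|\bar x\|_2^2}{2\ell}.$$
Apply this to the conditional law of $S_t$ given $(\mathcal F_{t-2\ell},W_t)$ and take expectations. With mutual information $\mathrm I$ and entropy $\operatorname{Ent}$ measured in nats,
$$\frac{\mathbf E\|\hat S_t\|_2^2}{2\ell}\le \mathrm I(S_t;W_t\mid\mathcal F_{t-2\ell})\le\operatorname{Ent}(W_t\mid\mathcal F_{t-2\ell})-\operatorname{Ent}(W_t\mid\mathcal F_{t-\ell}). \tag{4}$$
The second inequality holds because $S_t$ is $\mathcal F_{t-\ell}$-measurable.

Finally, sum (3) over the $\lfloor\log R\rfloor+1$ choices of $\ell$. For each $t$, the right sides of (4) telescope to at most $\operatorname{Ent}(W_t)\le s\ln2$. There are $3R$ values of $t$, which completes the proof. ∎

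### 3.3 The payoff guaranteed against limited memory

Player 1 hides the true module by imitating trials in all the others. This forces player 2 to divide its memory among $m$ streams.

**Algorithm 4 (the strategy $\sigma_N$).**

1. Set $n=\lceil\frac14\log N\rceil$, and read the true module $J$.
2. For each $j\ne J$, privately draw $\lambda_j$ uniformly from $[-\beta,\beta]$, independently.
3. Play successive rounds, visiting the modules $1,\dots,m$ in order within each round. At module $J$, run Algorithm 1. At a module $j\neq J$, draw a record from $\nu_{\lambda_j}$ and play it in module $j$ with uniform labels, padded by waits to $n+3$ stages.
4. After $\mathsf{stop}$, play $\mathsf{wait}$ forever.

The imitated trials contain no $\mathsf{stop}$, so they leave the state unchanged.

**Theorem 5.** *In $\Gamma^{m,\rho}$, for every $N\ge2$ and every $s$-bit strategy $\tau$,*
$$\gamma_N(p_0,\sigma_N,\tau)\ \ge\ \frac12-8\sqrt{\frac{s}{\rho\,m\log N}}-\frac{m(\log N+16)}{\rho\sqrt N}.$$

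*Proof.* Let player 1 run Algorithm 4 indefinitely. Let $R$ be the number of complete rounds before the round containing $\mathsf{stop}$, and let $t_*$ be the stage of $\mathsf{stop}$. The variable $R$ is independent of $J$, $\theta$ and the $\lambda_j$, and $\mathbf E(R+1)=1/q$. The stage $t_*$ is a function of $(R,J)$, and $t_*\le(R+1)m(n+3)$.

First, we condition on $R$ and express the payoff as a derivative. For $\lambda\in[-\beta,\beta]^m$, let $\mathbf E_\lambda$ refer to the experiment in which the records $\omega_{r,j}$ of the first $R$ rounds are independent with laws $\nu_{\lambda_j}$. By Proposition 2, this is their actual conditional law when we set $\lambda_J=\beta\theta$.

Suppose that these $R$ rounds end before stage $N$. Let $W_r$ be player 2's memory after round $r$, and let $\xi_r$ collect the labels and player 2's random draws in that round. Then $W_r$ is a function of $(W_{r-1},\xi_r,\omega_{r,1},\dots,\omega_{r,m})$. This function does not depend on $J$, $\theta$ or $\lambda$. Define
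$$f_j(w)=\frac1N\sum_{t_*<t\le N}\mathbf P\bigl(b_t=+1\mid W_R=w,\ J=j,\ R,\ (\lambda_{j'})_{j'\ne j}\bigr)\in[0,1].$$
The probabilities here are computed by running $\tau$ from memory $w$. Given $J=j$, the remaining actions of player 1 are imitated trials of the modules before $j$, then $\mathsf{start}$ and $\mathsf{stop}$ in module $j$, then waits. So $f_j$ depends on neither $\theta$ nor $\lambda_j$.

Put $\Phi_j(\lambda)=\mathbf E_\lambda f_j(W_R)$. If the first $R$ rounds do not end before stage $N$, put $\Phi_j=0$.

Given $J=j$, the expected average payoff is $(N-t_*)^+/N-\Phi_j|_{\lambda_j=\beta}$ if $\theta=+1$. It is $\Phi_j|_{\lambda_j=-\beta}$ if $\theta=-1$. Averaging over $\theta$ and the other biases, the payoff given $R$ and $J=j$ is
$$\frac{(N-t_*)^+}{2N}-\beta\int\partial_j\Phi_j(\lambda)\,d\lambda, \tag{5}$$
where $d\lambda$ is the uniform probability on $[-\beta,\beta]^m$.

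Second, we bound the derivatives. By (2),
$$\partial_j\Phi_j(\lambda)=\mathbf E_\lambda\Bigl[f_j(W_R)\sum_{r=1}^R\frac{X(\omega_{r,j})}{1+\lambda_jX(\omega_{r,j})}\Bigr].$$
Each fraction has mean zero under $\mathbf E_\lambda$. Its absolute value is at most $3/2$, since $\beta\le1/3$. Considering the cases $R<2^n$ and $R\ge2^n$ separately gives
$$\frac{R}{\lfloor\log R\rfloor+1}\le2^n+\frac Rn.$$
Lemma 3, applied for each fixed $\lambda$, therefore yields
$$\frac1m\sum_{j=1}^m|\partial_j\Phi_j(\lambda)|\le\frac32\sqrt{\frac{3s\ln2}{m}\Bigl(2^n+\frac Rn\Bigr)}.$$
This bound is trivially true when $R=0$.

Finally, we average (5) over $J$ and $R$. By (1) and $n2^n\le4^n$, we have $\mathbf E(2^n+R/n)\le3\cdot4^n/(\rho n)$. Using Jensen's inequality, $\beta\le2^{-n}$ and $n\ge\frac14\log N$, the term subtracted in (5) has average at most
$$\frac92\sqrt{\frac{s\ln2}{\rho mn}}\le8\sqrt{\frac s{\rho m\log N}}.$$
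The first term of (5) has average at least $\frac12-\mathbf Et_*/(2N)$. Since $4^n\le4\sqrt N$ and $n+3\le(\log N+16)/4$, equation (1) gives
$$\frac{\mathbf Et_*}{2N}\le\frac{m(n+3)}{2Nq}\le\frac{m(\log N+16)}{\rho\sqrt N}.$$
This completes the proof. ∎

The strategy $\sigma_N$ depends neither on $\tau$ nor on player 2's actions. The same bound therefore holds for every mixture of $s$-bit strategies. In particular, a free random string of any length does not help player 2.

## 4 Security strategies of the uninformed player

### 4.1 An explicit strategy in the rollover game

We now show that an unrestricted player 2 holds every strategy of player 1 to a small payoff. For integers $d\ge0$, define the positive numbers
$$z_1(d)=\frac{2^d+1}{2^d+2},\qquad z_2(d)=\frac{6\cdot4^d-1}{6\cdot4^d-4}.$$
Direct substitution gives
$$\frac1{z_i(d)}+g_i\,z_i(d+1)=g_i+1\quad(i=1,2), \tag{6}$$
$$\frac12\Bigl(z_1(d)+\frac1{z_1(d)}\Bigr)=1+\frac1{2(2^d+1)(2^d+2)}\le1+\frac3{6\cdot4^d-4}=z_2(d), \tag{7}$$
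$$\frac12\bigl(z_1(1)+z_2(1)\bigr)=\frac12\Bigl(\frac34+\frac{23}{20}\Bigr)=\frac{19}{20}. \tag{8}$$

**Algorithm 6 (the strategy $\tau^*$).**

1. For every module $j$, set $L_j=1$ and $d_j=1$.
2. Until the first $\mathsf{stop}$, play arbitrarily. After an action of module $j$, update as follows.
   - After $\mathsf{start}$, set $d_j=1$.
   - After $\mathsf{next}$ or $\mathsf{close}$, increase $d_j$ by one.
   - After $\mathsf{say}(i,\eta)$, multiply $L_j$ by $z_i(d_j-1)^\eta$.
3. If the first $\mathsf{stop}$ belongs to module $j$, cease updating. At every later stage, play $b$ with probability $L_j^{-b}/(L_j+L_j^{-1})$.

**Theorem 7.** *In $\Gamma^{m,\rho}$, we have $\gamma_N(p_0,\sigma,\tau^*)\le10\rho$ for every $N$ and every $\sigma$.*

*Proof.* Assign a price $\varphi(x,d)$ to each position other than $Z$.

| $x$ | $O_y$ | $H_i$ | $T_i$ | $F_i$ | $P$ |
|---|---|---|---|---|---|
| $\varphi(x,d)$ | $1$ | $z_i(d)$ | $z_i(d-1)$ | $1/z_i(d-1)$ | $1/(20\rho)$ |

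Using the values of $L_j$ and $d_j$ at the beginning of stage $t$, define
$$U_t=\begin{cases}10\rho\,L_j^\theta\,\varphi(x,d_j),&k_t=(j,\theta,x),\ x\ne Z,\\ L_j^\theta/(L_j+L_j^{-1}),&k_t=(j,\theta,Z),\\ 0,&k_t=\dagger.\end{cases}$$
We check that $U_t$ is a supermartingale whatever player 1 does. It is constant in absorbing states, and a move to $\dagger$ cannot increase it. The action $\mathsf{wait}$, and the actions of other modules apart from $\mathsf{stop}$, leave it unchanged. The remaining cases are the rows of Table 1.

- A move from $O_y$ to $O$ keeps the price equal to 1.
- After $\mathsf{start}$ with $e=1$, the expected price is $\frac1{20}+(1-\rho)\frac{19}{20}\le1$, by (8).
- After $\mathsf{next}$ with $e=i$, the expected price is 1, by (6).
- A move from $H_i$ to $T_i$, by $\mathsf{next}$ or by $\mathsf{close}$, preserves the price because $d_j$ increases by one.
- After $\mathsf{close}$ at $H_2$, the expected price does not increase, by (7).
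- An announcement at $T_i$ or $F_i$ multiplies $L_j^\theta$ by the price of that position, and resets the price to 1.
- After $\mathsf{stop}$ at $P$, we have $U_{t+1}\le L_j^\theta/2=U_t$.

Hence $\mathbf EU_t\le U_1=10\rho$ for all $t$.

Any $\mathsf{stop}$ sends the game to an absorbing state. So if $k_t=(j,\theta,Z)$, the first $\mathsf{stop}$ belonged to module $j$, and $U_t$ is exactly the probability of a wrong guess. In all other states the payoff is $0\le U_t$. Every stage therefore has expected payoff at most $10\rho$. ∎

As a function of the state, $-U_t$ plays the part of the regret. A closing announcement at depth $n$ changes $L_j$ by a factor $1\pm\Theta(2^{-n})$. The strategy works by accumulating these small changes.

### 4.2 Rounded regrets in general games

Consider now any game of Section 2.1, and let
$$\mathcal C=\{\alpha\in[0,1]^K:\ p^T\alpha\ge v(p)\text{ for all }p\in\Delta(K)\}.$$
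Up to sign and normalization, its elements are long-run versions of the regrets of [10]. The next proposition is the usual duality argument [6, 10, 13], applied to the limit value.

**Proposition 8.**

1. *For every $p$, we have $v(p)=\min_{\alpha\in\mathcal C}p^T\alpha$.*
2. *Suppose that $\|v_D-v\|_\infty\le\delta$ and $\alpha\in\mathcal C$. Then some $D$-stage strategy $\tau_\alpha$ holds the average payoff to at most $\alpha(k)+\delta$ from every initial state $k$.*
3. *For every $\alpha\in\mathcal C$ and $a\in A$, there is $\alpha'\in\mathcal C$ with $Q_a\alpha'\le\alpha$.*

*Proof.* Let $\mathcal C_D$ be the set of $\alpha\in\mathbb R^K$ for which some $D$-stage strategy holds the payoff to at most $\alpha(k)$ from every initial state $k$. This set is closed, convex and upward closed. Player 1 can best respond separately in each initial state, so
$$v_D(p)=\min_{\alpha\in\mathcal C_D}p^T\alpha,$$
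and there is a minimizer in $[0,1]^K$. By separation,
$$\mathcal C_D=\{\alpha:p^T\alpha\ge v_D(p)\text{ for all }p\}.$$
Part 2 follows because $\alpha+\delta\mathbf 1\in\mathcal C_D$. Part 1 follows by taking a limit point of the minimizers as $D\to\infty$.

For part 3, player 1 may play $a$ in every state at the first stage. Hence $Nv_N(p)\ge(N-1)v_{N-1}(Q_a^Tp)$, and so $v(p)\ge v(Q_a^Tp)$. The set $\mathcal C$ is compact and convex, so the minimax theorem and part 1 give
$$\min_{\alpha'\in\mathcal C}\max_p\ p^T(Q_a\alpha'-\alpha)=\max_p\bigl(v(Q_a^Tp)-p^T\alpha\bigr)\le0.\qquad∎$$

**Theorem 9.** *For every game and every $\varepsilon>0$, there are a constant $C$, depending on both, and a memory based strategy $\tau$ with deterministic updates, such that:*

- *$\tau$ uses at most $2|K|\log t+C$ bits at stage $t$;*
- *$\gamma_N(p_0,\sigma,\tau)\le v(p_0)+\varepsilon$ for all $\sigma$ and all $N\ge C$.*

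*Proof.* Put $\delta=\varepsilon/4$ and $\delta_t=\delta/(2t^2)$, and choose $D$ with $\|v_D-v\|_\infty\le\delta$. Let $\mathcal N_t\subset\mathcal C$ be a $\delta_t$-net of $\mathcal C$ in the maximum norm, with at most $\lceil1/\delta_t\rceil^{|K|}$ elements.

Player 2 starts with a vector $\alpha_1\in\mathcal N_1$ such that $p_0^T\alpha_1\le v(p_0)+\delta_1$. After observing $a_t$, it applies part 3 of Proposition 8 to $(\alpha_t,a_t)$ and rounds the result to $\alpha_{t+1}\in\mathcal N_{t+1}$. Then $Q_{a_t}\alpha_{t+1}\le\alpha_t+\delta_{t+1}\mathbf 1$. Under every $\sigma$, therefore,
$$\mathbf E\,\alpha_t(k_t)\le v(p_0)+\sum_{r\le t}\delta_r\le v(p_0)+\delta.$$

Divide time into blocks of $D$ stages. In the block beginning at stage $t$, player 2 rounds $\alpha_t$ to some $\alpha\in\mathcal N_1$ and plays $\tau_\alpha$. The expected average payoff in this block is at most
$$\mathbf E\,\alpha_t(k_t)+2\delta\le v(p_0)+3\delta.$$
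An incomplete last block adds at most $D/N$, which is at most $\delta$ for large $N$.

The memory holds the current regret, one element of $\mathcal N_1$, and the actions of the current block. It has at most $|\mathcal N_t|\,|\mathcal N_1|\,(|A||B|)^D$ states, which gives the stated number of bits. ∎

In two cases the fine rounding is unnecessary, and this construction uses bounded memory.

- If $Q_a$ does not depend on $a$, the sequence $(\alpha_t)$ can be fixed in advance and read from the clock.
- If all transitions are deterministic, part 3 holds with $\alpha'(k')=\min\{\alpha(k):Q_a(k,k')=1\}$, where an empty minimum is 1. This vector lies in $\mathcal C$ because it dominates every solution of part 3. Only finitely many regrets then occur.

Thus a game in which bounded memory fails must have transitions that are both controlled and random.

### 4.3 The memory requirement

For a game $\Gamma$, let $\operatorname{mem}_N(\Gamma,\varepsilon)$ be the least $s$ for which some $s$-bit strategy $\tau$ satisfies $\max_\sigma\gamma_N(p_0,\sigma,\tau)\le v_N(p_0)+\varepsilon$.

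**Theorem 10.** *There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\in(0,1/4]$ and every integer $\bar K\ge23$. Every game $\Gamma$ with at most $\bar K$ states satisfies*
$$\limsup_{N\to\infty}\frac{\operatorname{mem}_N(\Gamma,\varepsilon)}{\log N}\le2\bar K.$$
*Some game $\Gamma$ with at most $\bar K$ states, $|A|\le\bar K$, $|B|=2$, rational transitions and payoffs in $\{0,1\}$ satisfies*
$$\liminf_{N\to\infty}\frac{\operatorname{mem}_N(\Gamma,\varepsilon)}{\log N}\ge c\bar K.$$

*Proof.* The upper bound follows from Theorem 9, applied with $\varepsilon/2$, and from $v_N\to v$.

For the lower bound, take $\Gamma^{m,1/100}$ with $m=\lfloor(\bar K-1)/22\rfloor\ge\bar K/44$. By Theorem 7, an $\varepsilon$-optimal strategy concedes at most $0.35$. If it is an $s$-bit strategy, Theorem 5 gives
$$80\sqrt{\frac s{m\log N}}\ge0.15-o(1).$$
So we may take $c=(0.15/80)^2/44$. ∎

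## 5 Case study: an intrusion attribution game

Take $m=1$ and $\rho=1/100$. The game then has 23 states, 13 actions for player 1 and two actions for player 2. It can be read as a stylized intrusion problem. An intruder occupies one of two servers, indexed by $\theta$. Each attempt to gain access succeeds with probability $1/100$, and failed attempts leave traces in the public traffic. Once he has access, he earns one unit whenever the defender guards the wrong server.

Table 2 lists the announcements in a trial of depth 2, where $1/h=36+2/99$. Only the closing announcement carries information about $\theta$.

**Table 2.** Probabilities in units of $h$. The remaining probability, $2h/99$, is that of $\mathsf{stop}$.

| Announcement made after | Channel | True | False |
|---|---|---|---|
| first $\mathsf{next}$ | 1 | 1 | 1 |
| first $\mathsf{next}$ | 2 | 1 | 1 |
| second $\mathsf{next}$ | 1 | 2 | 2 |
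| second $\mathsf{next}$ | 2 | 4 | 4 |
| $\mathsf{close}$ | 1 | 12 | 8 |

A defender who ignores the traffic and tosses a fair coin concedes at most $1/2$. No defender with sublogarithmic memory improves on this in the long run.

**Corollary 11.** *In $\Gamma^{1,1/100}$, we have $v_N(p_0)\le1/10$ for every $N$, and hence $v(p_0)\le1/10$. If $\tau_N$ is an $s_N$-bit strategy with $s_N=o(\log N)$, then*
$$\liminf_{N\to\infty}\ \max_\sigma\gamma_N(p_0,\sigma,\tau_N)\ge\frac12.$$
*In particular, for $\varepsilon<2/5$, no strategy with bounded memory is $\varepsilon$-optimal in all sufficiently long games, even with a clock and private random updates.*

*Proof.* Combine Theorems 5 and 7. ∎

The corollary applies, for example, to a defender who keeps the regret or a belief on a fixed finite grid. It also applies to one who recomputes a strategy from a window of fixed length.

## 6 Conclusion and future work

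The regret is a sufficient statistic of fixed dimension, but in general it cannot be replaced by a bounded number of bits. This is already so in one finite game and at constant accuracy. In the worst fixed game with a given number of states, rounding the regret is optimal up to a constant factor among all memory based strategies.

The constants in Theorem 10 are far apart, and the sharp coefficient of $\bar K\log N$ at fixed accuracy remains to be determined. Our proof also uses the exact relation $g_2=g_1^2$, and it would be useful to characterize the transition laws for which bounded memory suffices. The corresponding question for the informed player's belief is not addressed here.
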